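# A Short Proof of the Error Exponent for Probabilistic Amplitude Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Amjad bounded the error probability of Probabilistic Amplitude Shaping (PAS) on a finite-alphabet memoryless channel when the amplitude words have a fixed composition and the decoder assumes a memoryless prior. The proof combines a random systematic code with a random permutation of the type set and an estimate of the size of that set. We give a self-contained proof that needs neither the permutation nor the estimate. It applies Gallager's bounding technique to a single message and then uses the inequality of arithmetic and geometric means. The theorem is obtained in full, with the identity as permutation and without its polynomial prefactor.

## I. Introduction

Many channels require a non-uniform input distribution to approach capacity. Probabilistic Amplitude Shaping (PAS) [1] produces one by placing a distribution matcher, such as the constant composition matcher of [2], in front of a systematic encoder. The receiver usually ignores the composition constraint and decodes as if the amplitudes were independent. Amjad [3] modeled this as Joint Source-Channel Coding (JSCC) with a mismatched Maximum A Posteriori (MAP) decoder and derived an error exponent [3, Th. 4].

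This note gives a simpler proof of that theorem. The proof in [3] inserts a random permuter, which is not part of PAS, to make the transmitted amplitude word uniform on its type set. It then enlarges a sum over the type set to a product space and pays for this with a type-counting estimate. We keep the amplitude word fixed instead. The error bound is then already a product of $n$ single-letter factors, and one application of the inequality of arithmetic and geometric means (AM–GM) turns it into the required exponent.

The bounding technique is Gallager's [4], [5], and the random parity map is the one in [3]. We apply Markov's inequality conditionally on the transmitted and received words, as Böcherer does in [6, Sec. 7.2]. Apart from [3], the closest work is Böcherer's PAS exponent for random signs and general memoryless metrics [7, Ch. 10]; see also [8, Ch. 5]. We have not seen the text of these two chapters and rely on the accounts of [7] in [9], [10]. We therefore claim no priority for the product bound or for analyzing PAS without a permuter. Our step-by-step comparison is with [3], which contains the only proof of the full theorem known to us.

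Two related analyses treat different setups. Gültekin, Alvarado and Willems [9] use weak typicality to obtain rates, rather than exponents, for uniform signs. Merhav and Böcherer [10] study constant composition subcodes of linear codes. Their exponent has the same letter-by-letter form as our intermediate bound (9), and they derive it through conditional types and Lagrange duality.

Sec. II fixes notation. Sec. III describes the setup and states Amjad's theorem. Sec. IV gives the proof, followed by its consequences for achievable rates and affine codes.

## II. Preliminaries

All alphabets are finite, logarithms are to base 2, and $0^0=1$. We write $H(\cdot)$ for entropy, $I(\cdot\,;\cdot)$ for mutual information and $D(\cdot\|\cdot)$ for divergence. A superscript $n$ on a function denotes its product over coordinates, e.g., $P_A^n(a^n)=\prod_{i=1}^nP_A(a_i)$.

A distribution $P_{\bar A}$ on $\mathcal A$ is a *$k$-type* if its values are multiples of $1/k$. When $k$ divides $n$, the type set $\mathcal T_n(P_{\bar A})$ consists of the words in $\mathcal A^n$ in which each letter $a$ occurs exactly $nP_{\bar A}(a)$ times. If $a^n$ is such a word and $D(P_{\bar A}\|P_A)<\infty$, grouping equal letters gives

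$$
\prod_{i=1}^n\frac{P_{\bar A}(a_i)}{P_A(a_i)}=2^{nD(P_{\bar A}\|P_A)}. \tag{1}
$$

## III. The JSCC Model of PAS

Let $W(y|a,s)$ be a discrete memoryless channel with input alphabet $\mathcal X=\mathcal A\times\mathcal S$ and output alphabet $\mathcal Y$. Let $P_A$ and $P_S$ be arbitrary distributions on $\mathcal A$ and $\mathcal S$.

The message is the matcher output $A^n\sim Q_n$. A *systematic encoder* has the form $f_n^{sys}(a^n)=(a^n,h_n(a^n))$ for a parity map $h_n:\mathcal A^n\to\mathcal S^n$. For an encoder $f_n:\mathcal A^n\to\mathcal X^n$, the *mismatched MAP decoder* is

$$
g_n(y^n)=\operatorname*{argmax}_{b^n\in\mathcal A^n}\;P_A^n(b^n)\,W^n(y^n|f_n(b^n)), \tag{2}
$$

with ties broken arbitrarily. The error probability is $P_{e,n}=\Pr[g_n(Y^n)\ne A^n]$. Define

$$
G(\rho)=\sum_y\Big\{\sum_{a,s}P_S(s)\{P_A(a)W(y|a,s)\}^{\frac1{1+\rho}}\Big\}^{1+\rho},
\qquad
E_S=\max_{0\le\rho\le1}\,[-\log G(\rho)]. \tag{3}
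$$

A *type-$P_{\bar A}$ permuter* is a permutation of $\mathcal A^n$ that fixes every word outside $\mathcal T_n(P_{\bar A})$. The result to be proved is the following.

**Theorem 1** (Amjad [3, Th. 4]). *Let $P_{\bar A}$ be a $k$-type, let $n$ be a positive multiple of $k$, and let $Q_n$ be any distribution supported in $\mathcal T_n(P_{\bar A})$. There are a systematic encoder $f_n^{sys}$ and a type-$P_{\bar A}$ permuter $\phi$ such that $f_n=f_n^{sys}\circ\phi$ with the decoder (2) satisfies*

$$
P_{e,n}\le2^{-nE_{SM}},\qquad
E_{SM}=E_S-D(P_{\bar A}\|P_A)-|\mathcal A|\frac{\log(n+1)}n. \tag{4}
$$

## IV. PAS Without a Permuter: Coding Theorem and Error Exponent

The identity is a permuter, so the next theorem implies Theorem 1. Its bound is smaller by the factor $(n+1)^{|\mathcal A|}$.

**Theorem 2.** *Under the hypotheses of Theorem 1, there is a systematic encoder which, with the decoder (2), satisfies*

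$$
P_{e,n}\le 2^{-n\left(E_S-D(P_{\bar A}\|P_A)\right)}. \tag{5}
$$

*Proof.* Write $D=D(P_{\bar A}\|P_A)$. The claim is trivial if $D=\infty$, so assume $D<\infty$. Then $P_A^n>0$ on $\mathcal T_n(P_{\bar A})$. Fix $\rho\in[0,1]$ and put

$$
\begin{aligned}
q(a,s,y)&=\{P_A(a)W(y|a,s)\}^{\frac1{1+\rho}},\\
Z(y)&=\sum_{a,s}P_S(s)\,q(a,s,y),\\
c(a)&=\sum_{s,y}P_S(s)\,q(a,s,y)\,Z(y)^\rho .
\end{aligned} \tag{6}
$$

These definitions give

$$
\sum_ac(a)=\sum_yZ(y)^{1+\rho}=G(\rho). \tag{7}
$$

**Code Construction:** Draw the parity words $h_n(b^n)$, $b^n\in\mathcal A^n$, from $P_S^n$, independently of each other and of the message.

**Encoder:** The message $a^n$ is sent as $(a^n,h_n(a^n))$.

**Decoder:** The rule (2) selects a word $b^n$ with the largest *score* $q^n(b^n,h_n(b^n),y^n)$.

**Analysis:** Fix the message $a^n\in\mathcal T_n(P_{\bar A})$, and let $\lambda(a^n)$ be its error probability averaged over the code. Let $p$ be the error probability given also $h_n(a^n)=s^n$ and $Y^n=y^n$, for a pair $(s^n,y^n)$ of positive probability.

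Under this conditioning, every other parity word still has law $P_S^n$. Hence the sum of the scores of all $b^n\ne a^n$ has mean at most $Z^n(y^n)$. An error requires this sum to reach the true score $q^n(a^n,s^n,y^n)>0$. Since $0\le p\le1$, Markov's inequality yields

$$
p\le p^\rho\le\left(\frac{Z^n(y^n)}{q^n(a^n,s^n,y^n)}\right)^{\rho}. \tag{8}
$$

Therefore

$$
\lambda(a^n)\overset{(a)}{\le}\frac1{P_A^n(a^n)}\sum_{s^n,y^n}P_S^n(s^n)\,q^n(a^n,s^n,y^n)\,Z^n(y^n)^\rho
\overset{(b)}{=}\prod_{i=1}^n\frac{c(a_i)}{P_A(a_i)}, \tag{9}
$$

and

$$
\prod_{i=1}^n\frac{c(a_i)}{P_A(a_i)}
\overset{(c)}{=}2^{nD}\prod_{i=1}^n\frac{c(a_i)}{P_{\bar A}(a_i)}
\overset{(d)}{\le}2^{nD}\left(\frac1n\sum_{i=1}^n\frac{c(a_i)}{P_{\bar A}(a_i)}\right)^{n}
\overset{(e)}{\le}2^{nD}G(\rho)^n, \tag{10}
$$

where

- (a) averages (8) over $(s^n,y^n)$, whose probability is $P_S^n(s^n)\,q^n(a^n,s^n,y^n)^{1+\rho}/P_A^n(a^n)$;
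- (b) factors the sum over the $n$ coordinates;
- (c) is (1);
- (d) is AM–GM;
- (e) uses (7) and the fact that each letter $a$ occurs $nP_{\bar A}(a)$ times, so that the mean in parentheses equals $\sum_{a:P_{\bar A}(a)>0}c(a)$.

Take $\rho$ to attain the maximum in (3) and average over $a^n\sim Q_n$. The ensemble mean of $P_{e,n}$ then satisfies (5), and so does $P_{e,n}$ for at least one parity map. ∎

**Remark 1** (Comparison with [3]). Both proofs contain a Gallager-type step, here (8), and a factorization over coordinates. The proof in [3] additionally averages over a random permuter, reindexes the competing words through it, extends a sum from $\mathcal T_n(P_{\bar A})$ to $\mathcal A^n$, and cites the lower bound in

$$
(n+1)^{-|\mathcal A|}\,2^{nH(P_{\bar A})}\le|\mathcal T_n(P_{\bar A})|\le2^{nH(P_{\bar A})} \tag{11}
$$

from [11, Th. 11.1.3]. The single line (10) replaces these four steps. No symmetrization is needed, because the product in (9) has the same value for every word of the type set.

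To obtain achievable rates we differentiate at $\rho=0$, as in [3]. The PAS rates there are derived for $P_A=P_{\bar A}$, and the case $P_A\ne P_{\bar A}$ is left for future work. Stopping at (9) covers both cases. Let $\bar Y$ be the channel output for the input $\bar X=(\bar A,S)\sim P_{\bar A}P_S$, and let $P_Y$ be the output distribution induced by $P_AP_S$.

**Corollary 1.** *Let $P_{\bar A}$ be a $k$-type with $D(P_{\bar A}\|P_A)<\infty$ and*

$$
H(P_{\bar A})<I(\bar X;\bar Y)-D(P_{\bar A}\|P_A)+D(P_{\bar Y}\|P_Y). \tag{12}
$$

*Then there is a $\delta>0$ such that, for every positive multiple $n$ of $k$ and every $Q_n$ supported in $\mathcal T_n(P_{\bar A})$, some systematic encoder has $P_{e,n}\le2^{-n\delta}$ with the decoder (2).*

*Proof.* For each $\rho\in[0,1]$, inequality (9) reads $\lambda(a^n)\le2^{-nF(\rho)}$, where

$$
F(\rho)=-\sum_aP_{\bar A}(a)\log\sum_{s,y}P_S(s)W(y|a,s)\left(\frac{Z(y)}{q(a,s,y)}\right)^\rho
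$$

and the sums are restricted to $P_{\bar A}(a)P_S(s)W(y|a,s)>0$. On these terms, $q$ and $Z$ are positive and smooth in $\rho$. At $\rho=0$ they equal $P_A(a)W(y|a,s)$ and $P_Y(y)$, respectively. Thus $F(0)=0$ and

$$
F'(0)=\mathbb E\left[\log\frac{P_A(\bar A)\,W(\bar Y|\bar X)}{P_Y(\bar Y)}\right]
=I(\bar X;\bar Y)+D(P_{\bar Y}\|P_Y)-H(P_{\bar A})-D(P_{\bar A}\|P_A).
$$

This is positive by (12), so $\delta=F(\rho)>0$ for some small $\rho>0$. Average over $Q_n$ and select a parity map as before. ∎

If $Q_n$ is uniform on the type set, (11) shows that the rate $H(Q_n)/n$ tends to $H(P_{\bar A})$. This rate is therefore achievable under (12), along blocklengths divisible by $k$. For $P_A=P_{\bar A}$, condition (12) reduces to the condition $H(P_{\bar A})<I(\bar X;\bar Y)$ of [3]. An expression of the same form as the right side of (12) was found by Achtenberg and Raphaeli [12, Eq. (29)] for shaped subcodes of a random codebook.

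**Remark 2** (Affine codes). The proof of Theorem 2 uses only that the parity words are pairwise independent with law $P_S^n$. Suppose that $\mathcal A$ and $\mathcal S$ are binary vector spaces and that $P_S$ is uniform. A uniformly random affine map $h_n$ then has this property [5, Sec. 6.2], and this ensemble is also used in [3]. Since there is no permuter, the entire encoder from $\mathcal A^n$ to $\mathcal X^n$ can then be taken to be affine in Theorem 2 and Corollary 1.

## V. Future Work

As in [3], the selected encoder may depend on $Q_n$, and the results are upper bounds on the average error probability. We have not examined whether the exponent $\max_{0\le\rho\le1}F(\rho)$ is tight for the systematic ensemble. The methods of [10] may be suited to this question.
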